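# Recombined Storchastic: Any-Order Stochastic Automatic Differentiation with $n+1$ Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic automatic differentiation estimates derivatives of expectations defined by computation graphs with sampling steps. The Storchastic framework of van Krieken, Tomczak and ten Teije allows a different gradient estimator at every step and is unbiased at any order. Its cost, however, is exponential in the number of multi-sample steps, and its main theorem does not bound the variance. We show that the same conditions give unbiased estimates of all derivatives up to order $n$ from only $n+1$ execution traces. For normalized estimators, we prove moment bounds whose constants do not depend on the size of the graph. With suitable estimators, the variance is minimax optimal up to a factor that depends only on $n$. For mean-field models, the worst-case second moment is optimal up to such a factor on every individual graph. No unbiased online method with $n$ traces has this last property.

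## 1 Introduction

Models in reinforcement learning, variational inference and simulation often contain long sequences of sampling steps. Differentiating through one step is a well-studied problem, and many good estimators for it compare several outcomes. Enumeration, measure-valued derivatives [12] and leave-one-out baselines [13] are examples.

Storchastic [1] composes such estimators. Its main theorem says that if each estimator satisfies local conditions up to order $n$, then differentiating a surrogate loss $n$ times gives an unbiased estimate. The loss continues the computation from every sampled outcome, so $k$ steps with $m$ samples each require $m^k$ evaluations of the cost. How the variance compounds over the steps is left open in [1].

Two existing approaches avoid this growth by restricting the problem. DiCE [3] works at any order with one trace, but uses only the score function. StochasticAD [4] follows one alternative trace next to the original one, but does so for one family of estimators and at first order. Each can have a variance far larger than the graph requires.

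We remove the exponential cost while keeping both the choice of estimators and the order of differentiation. After each step we randomly reduce the traces to $n+1$. The reduction preserves the weight of every trace in expectation, and it preserves one nonnegative total per order *exactly*. These totals bound the estimate, and for normalized estimators they can only increase. This monotonicity lets us bound the variance without adding up errors over the steps.

Our contributions are:

1. A surrogate loss that uses $n+1$ traces and is unbiased under the conditions of [1], in Sections 3.1–3.4 (Theorem 1).
2. Moment bounds for this loss, which also apply to Storchastic itself, in Sections 3.5 and 3.6 (Theorem 2).
3. Matching lower bounds, including a proof that $n+1$ is the smallest number of traces that is optimal on every mean-field graph, in Section 3.7 (Theorem 3).

## 2 Background

We write $|\cdot|$ for the Frobenius norm of a tensor. For a random tensor $X$, we write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. All maps are assumed measurable.

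### 2.1 Stochastic Computation Graphs

Consider a stochastic computation graph [2] with parameter $\theta\in\mathbb R^d$. As in [1], its stochastic nodes are grouped into $k$ topologically ordered steps. A *history* $h\in\mathcal H_i$ lists the outcomes of the first $i$ steps, and $hx$ is its extension by $x$. Step $i$ has distribution $p_i(\cdot\mid h)$ for $h\in\mathcal H_{i-1}$. The cost $f$ is a function on $\mathcal H_k$. Both $p_i$ and $f$ may depend on $\theta$, and they absorb the deterministic nodes.

Let $V(h)$ be the expected cost when the graph is run onwards from $h$. We assume that each $V(h)$ is $n$ times differentiable at the parameter value of interest, where $n\ge1$.

### 2.2 Problem Statement

We want unbiased estimates of $\nabla_\theta^{(r)}V(\emptyset)$ for $r=0,\dots,n$. We measure work by the number of calls to the local estimators and the number of evaluations of $f$.

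### 2.3 Example: Independent Coins

Take $k\ge3$ independent coins. The first shows 1 with probability $\delta+\theta$ and the others with probability $\frac12+\theta$. Let $f=(-1)^{x_1+\dots+x_k}$ and differentiate once at $\theta=0$.

- Storchastic with enumeration at each coin evaluates $f$ at $2^k$ points.
- DiCE has variance $4(k-1)+1/(\delta(1-\delta))$, which is unbounded as $\delta\to0$.
- The pruning rule of [4] flips one zero. It multiplies the change in cost by at least twice the number of zeros among the fair coins, so its variance is at least $4(k-1)^2$.

A modeler could repair this example by hand, by treating the first coin separately. Our method treats all coins alike and has variance $O(k)$ with two traces, uniformly in $\delta$.

### 2.4 Formalizing AD Libraries and Storchastic

We represent an expression by its *jet* $u=(u_0,\dots,u_n)$, where $r!\,u_r$ is the $r$-th derivative that an automatic differentiation (AD) library returns. Jets multiply by $(uv)_r=\sum_{s\le r}u_sv_{r-s}$, using the symmetrized tensor product. This product satisfies $|u_sv_t|\le|u_s||v_t|$. Stop-grad replaces $u$ by $(u_0,0,\dots,0)$, and the MagicBox operator of [3] is $\square(l)=\exp(l-l_0)$. From now on, $f$ and $V$ denote jets.

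A *local estimator*, called at a history $h$, returns a random finite list of pairs $(x_a,c_a)$ and a random jet $b$. Each $x_a$ is an outcome of the next step, and each $c_a$ is a jet with *forward weight* $w_a=c_{a,0}\ge0$. All sampling takes place at the current parameter value.

In Storchastic, $c_a$ is the weighting function times the MagicBox of the gradient function, and $b$ is the weighted sum of the control variates. Any work done to compute $b$ counts as part of the call. The Storchastic surrogate loss is $SL(\emptyset)$, where

$$SL(h)=b+\sum_a c_a\,SL(hx_a),\qquad SL=f\text{ on }\mathcal H_k. \tag{1}$$

The first two of the four conditions in [1, Theorem 1] say that, for test functions $g$ that may depend on $\theta$,

$$\mathbb E\sum_a c_a\,g(x_a)=\text{the jet of }\mathbb E_{x\sim p_i(\cdot\mid h)}[g(x)],\qquad \mathbb E\,b=0. \tag{2}$$

Unrolling (1) from $h$ produces a random tree, which we call the *full tree* at $h$. For a vertex $v$, let $U_v$ be the product of the coefficients on the path from the root to $v$.

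## 3 The Recombined Storchastic Framework

We first list our requirements and construct the loss. We then state the results on bias, variance and optimality. The proofs are in the appendices.

### 3.1 Requirements of the Framework

1. Every estimator admitted by Storchastic should be usable, at the same orders of differentiation.
2. The number of traces should not depend on the graph.
3. The variance should be controlled by how large the derivatives can be, with no further dependence on $k$.
4. The modeler should not have to supply scales or thresholds.

### 3.2 Traces, Tags and Recombination

A *trace* is a triple $(h,W,\tau)$ consisting of a history, a jet $W$ and a *tag* $\tau\in[0,\infty)^{n+1}$ with $|W_r|\le\tau_r$ for all $r$. A call at $h$ gives it the children $(hx_a,Wc_a,\tau')$, where

$$\tau'_r=\max\{\,w_a\tau_r,\ |(Wc_a)_r|\,\}. \tag{3}$$

We take the norm after multiplying the jets, so score terms of opposite sign can cancel. The maximum makes the total of the tags nondecreasing whenever $\sum_aw_a=1$.

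To reduce the number of children, we use a randomized form of Carathéodory's theorem. It combines the elimination step used in recombination [14] with the martingale move of the cube method [15].

**Proposition 1.** *Let $\tau^1,\dots,\tau^m\in[0,\infty)^{n+1}$ be nonzero and let $N\ge n+1$. In $O(mn^3)$ operations one can sample $\lambda\in[0,\infty)^m$ with at most $N$ nonzero entries such that*

$$\mathbb E\lambda_j=1\ \text{ for all } j,\qquad \sum_j\lambda_j\tau^j=\sum_j\tau^j\ \text{ always.}$$

To *recombine* a list of traces, we discard those with zero tag, which also have $W=0$. We then apply Proposition 1 to the remaining tags, multiply each $W$ and $\tau$ by its $\lambda_j$, and discard the traces with $\lambda_j=0$. The multipliers are not differentiated.

### 3.3 The Recombined Surrogate Loss

**Algorithm 1.** The surrogate loss $S$ of width $N\ge n+1$.

```
1  P ← {(∅, 1, (1,0,…,0))};  S ← 0
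2  for i = 1, …, k:
3      children ← empty list
4      for (h, W, τ) in P:
5          call estimator i at h, obtaining the pairs (x_a, c_a) and b
6          S ← S + W·b
7          for each a: append (h x_a, W·c_a, τ′) to children, using (3)
8      P ← recombine children to at most N traces
9  for (h, W, τ) in P:  S ← S + W·f(h)
10 return S
```

The output is an ordinary differentiable expression, and its $r$-th derivative is $r!\,S_r$. With $N=\infty$ we recover (1). The calls within one step may share random numbers. We only require each call to have its correct distribution given the previous steps.

### 3.4 Conditions for Unbiased Estimation

**Theorem 1.** *Suppose that the expansion of (1) is absolutely integrable (Appendix B), and that at every history of length less than $k$,*

$$\mathbb E\Big[b+\sum_ac_aV(hx_a)\Big]=V(h). \tag{4}$$

*Then for every width $N\ge n+1$,*

$$\mathbb E[r!\,S_r]=\nabla^{(r)}_\theta V(\emptyset),\qquad r=0,\dots,n.$$

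*With $N=n+1$, Algorithm 1 makes at most $(n+1)k$ calls and at most $n+1$ evaluations of the cost.*

Equation (4) follows from (2) by taking $g(x)=V(hx)$. The case $N=\infty$ therefore gives the main theorem of [1], with integrability made explicit. The third condition of [1] is not needed, and the fourth is part of our sampling convention.

Unbiasedness alone would also follow from keeping one uniformly random child and reweighting it. But for $k$ enumerated coins with success probability $1/4$, that rule estimates the constant 1 with second moment $(5/4)^k$. The next result shows that recombination has no such growth.

### 3.5 Any-Order Variance Bounds

For one call, let $J_r=\sum_a|c_{a,r}|$. An estimator is *normalized* if $\sum_aw_a=1$ almost surely, $\mathbb EJ_r<\infty$ for all $r$, and $\mathbb E\sum_ac_a=1$. The last property is (2) with $g=1$. The order-$r$ *mass* of the full tree at $h$ is

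$$m_r(h)=\mathbb E\sum_{\text{leaves }\ell}|U_{\ell,r}|.$$

**Theorem 2.** *Let the estimators be normalized, with $b=0$. Let $q\ge2$ and $L>0$, and suppose that for $1\le r\le n$:*

1. *$m_r(h)\le L^r$ for all $h$;*
2. *$\sum_{i=1}^k\sup_{h\in\mathcal H_{i-1}}\mathbb E\,(J_r-L^r)_+^q\le L^{rq}$.*

*If $|f_r|\le FL^r$ everywhere for $0\le r\le n$, then for every $k$, every $d$ and every width $n+1\le N\le\infty$,*

$$\|S_r\|_q\le F\,\big((6q+3)L\big)^r,\qquad r=0,\dots,n.$$

*For $q=2$, control variates with $\mathbb Eb=0$ and $\sum_i\sup_{h\in\mathcal H_{i-1}}\mathbb E|b_r|^2\le F^2L^{2r}$ for $0\le r\le n$ at most double this bound.*

The first condition concerns only *first* moments of the exponentially large tree. The second concerns single calls and holds whenever $J_r\le L^r$. The algorithm is not told $L$ or $q$, as Requirement 4 asks.

The proof, in Appendix C, follows the total order-$r$ tag through the run. This total is nondecreasing, and recombination does not change it. A stopping argument bounds its expected future increase by the totals of lower order. The Garsia–Neveu inequality then turns this into a moment bound.

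The first condition can also be checked one estimator at a time.

**Proposition 2.** *Let the estimators be normalized and put $u_a=\sum_{r=1}^n|c_{a,r}|L^{-r}$. Condition 1 of Theorem 2 holds if*

$$\sum_{i=1}^k\ \sup_{h\in\mathcal H_{i-1}}\mathbb E\sum_a\min\Big\{2u_a,\frac{u_a^2}{2w_a}\Big\}\le\frac13,$$

*where the fraction is read as $\infty$ when $w_a=0$.*

This describes how variance compounds across different methods. Suppose that $k_1$ steps have bounded scores, $|c_{a,r}|\le w_a\beta^r$, and that the other $k_2$ steps satisfy only $J_r\le\beta^r$. For $L\ge2\beta$, the sum in Proposition 2 is at most $2k_1\beta^2/L^2+4k_2\beta/L$. Hence both conditions of Theorem 2 hold with

$$L=\beta\,(4\sqrt{k_1}+20k_2).$$

### 3.6 Gradient Estimation Methods

Enumeration and the score function with $m$ independent samples are normalized. A leave-one-out baseline can be folded into the coefficients as

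$$c_a=\frac1m\Big[\square(l_a)+\frac1{m-1}\sum_{a'\ne a}\big(1-\square(l_{a'})\big)\Big],$$

where $l_a$ is the log-probability of $x_a$. The added term has mean zero and is independent of $x_a$, and it needs no extra cost evaluations. A measure-valued derivative uses one ordinary sample with coefficient 1, together with further samples of forward weight zero.

Any other integrable estimator that satisfies (2) can be made normalized. Subtract $w_a$ from each $c_a$, and append one sample from $p_i(\cdot\mid h)$ with coefficient 1. By the order-zero part of (2), these changes cancel in expectation. They may change the masses.

With a suitable choice of estimators, our bound depends on the graph alone. Suppose the steps have densities with respect to $\sigma$-finite measures that do not depend on $\theta$. Let $P(y\mid h)$ be the jet of the joint density of the outcomes $y$ that follow $h$. Assume that we may differentiate under the integral sign in $\int P(y\mid h)\,dy=1$ and in $V(h)=\int p_i(x\mid h)V(hx)\,dx$. Define the *sensitivity* of the graph as

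$$\Lambda=\max_{1\le r\le n}\ \sup_h\Big(\int|P_r(y\mid h)|\,dy\Big)^{1/r}.$$

For finite sample spaces and $d=1$, this integral is the largest value of $|V_r(h)|$ over costs that are bounded by 1 and do not depend on $\theta$.

**Corollary 1.** *Let $0<\Lambda<\infty$ and $|f_r|\le F\Lambda^r$ for $0\le r\le n$. There are local estimators, returning at most two samples each, for which Algorithm 1 with $n+1$ traces is unbiased and*

$$\|S_r\|_q\le F\big((12q+6)\Lambda\big)^r\qquad\text{for all }q\ge2\text{ and }r\le n.$$

*For finite sample spaces, enumeration gives the same result with $6q+3$ in place of $12q+6$.*

No bound on the Fisher information is needed. In the example of Section 2.3, we have $n=1$ and $\Lambda\le2+2\sqrt k$, which gives the claimed variance $O(k)$.

### 3.7 Optimality

In this section $d=1$, the sample spaces are finite, and costs do not depend on $\theta$. Write $\mu(x)=P_n(x\mid\emptyset)$, so that the quantity to estimate is $\sum_x\mu(x)f(x)$. Let $\|\mu\|_{\ell_1}$ and $\|\mu\|_{\ell_2}$ be the usual vector norms. A method can access $f$ only by evaluating it, and we call it unbiased if it is unbiased for all $f$ with $|f|\le1$.

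A *mean-field graph* has independent steps with positive probabilities. If $n\ge3$, we also require these probabilities to be affine in $\theta$.

An *online method of width $N$* keeps a set $\mathcal K_i$ of at most $N$ histories of length $i$, each extending a member of $\mathcal K_{i-1}$. It chooses $\mathcal K_i$ using $k$, the families $p_1,\dots,p_i$ and a random seed. It evaluates $f$ only on $\mathcal K_k$ and may process the results in any way. Algorithm 1 with enumeration is such a method.

**Theorem 3.**

1. *On any graph, an unbiased method that makes at most $K$ evaluations in expectation, possibly adaptively, has variance at least $\|\mu\|_{\ell_1}^2/K-\|\mu\|_{\ell_2}^2$ for some cost with values $\pm1$.*
2. *There is a constant $C_n$ such that on every mean-field graph, Algorithm 1 with enumeration and width $n+1$ satisfies $\mathbb ES_n^2\le C_n\|\mu\|_{\ell_1}^2$ whenever $|f|\le1$.*
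3. *Let $B\ge2$ be an integer and $k=B+B^2+\dots+B^n$. For every unbiased online method of width at most $n$, there are a mean-field graph of $k$ coins with $\mu\neq0$ and a cost with values $\pm1$ for which the output $G$ satisfies*
$$\mathbb EG^2\ge\frac{B}{n\,4^{n+1}}\,\|\mu\|_{\ell_1}^2 .$$

Part 1 shows that Corollary 1 is minimax optimal. Take one step with an even number $m$ of outcomes and probabilities $(1\pm\Lambda^n\theta^n)/m$ at $\theta=0$, half with each sign. This graph has sensitivity $\Lambda$, and the lower bound is $\Lambda^{2n}(1/K-1/m)$, where $m$ is arbitrarily large. For $K\ge n+1$, averaging independent runs of Algorithm 1 with enumeration gives variance at most $(15\Lambda)^{2n}/\lfloor K/(n+1)\rfloor$ on every graph of sensitivity $\Lambda$.

Every unbiased method, including the full Storchastic tree, has second moment at least $\|\mu\|_{\ell_1}^2$ for $f=\operatorname{sign}\mu$. Parts 2 and 3 thus give an exact threshold. Width $n+1$ comes within a constant factor of this value on every mean-field graph, while width $n$ must lose a factor of order at least $k^{1/n}$.

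## 4 Related Work

The closest work is Storchastic [1], whose main theorem we strengthen, and StochasticAD [4]. The authors of [4] point out the exponential cost of Storchastic and avoid it at first order by pruning. Their rule has a precursor in perturbation analysis [10]. It selects among jumps in proportion to their weights, whereas our tags let contributions from different steps cancel on a trace. Section 2.3 shows that this matters already for $n=1$.

ADEV [5] and GradInf [6] prove soundness of gradient estimators for programming languages more expressive than our graphs. GradInf includes resampling and sequential Monte Carlo schemes, and reports large empirical variance reductions. Reverse-mode AD with finite probabilistic effects is studied in [7]. These works concern first derivatives.

At higher orders, [8] and [9] reduce the variance of DiCE using baselines and advantage estimates. For first derivatives of binary variables, [11] switches estimators near the boundary of the parameter range, addressing the difficulty caused by the first coin in our example. We are not aware of an earlier any-order variance bound in terms of $\Lambda$ alone, or of the threshold in Theorem 3.

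Several of our tools are classical. Litterer and Lyons [14] use recombination to stop the exponential growth of cubature trees by matching polynomial test functions, and unbiased balanced sampling is developed in [15]. What is specific to our method is the choice of the preserved quantities (3) and the resulting analysis. We credit the other tools where they are used.

## 5 Conclusion

We showed that arbitrary local gradient estimators can be composed at order $n$ using $n+1$ traces. We bounded the moments of the resulting estimates, and proved that both the variance and the number of traces are optimal in the senses of Section 3.7.

Our guarantees are uniform over bounded costs. For a particular cost, the full tree or a tailored coupling can have smaller variance. The tags also require norms of derivatives during the forward pass, which is cheap for directional derivatives but expensive when $d$ is large. Cheaper tags, better constants in $n$ and an empirical comparison remain open.

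## A Recombination

*Proof of Proposition 1.* Start from $\lambda=(1,\dots,1)$. While more than $N$ entries are positive, choose $n+2$ of them. Gaussian elimination gives a nonzero vector $v$, supported on these entries, with $\sum_jv_j\tau^j=0$. The tags are nonnegative and nonzero, so $v$ has entries of both signs. Put

$$\alpha=\min_{v_j<0}\frac{\lambda_j}{|v_j|},\qquad\alpha'=\min_{v_j>0}\frac{\lambda_j}{v_j}.$$

Move to $\lambda+\alpha v$ with probability $\alpha'/(\alpha+\alpha')$, and to $\lambda-\alpha'v$ otherwise. This move has mean zero. It preserves nonnegativity and $\sum_j\lambda_j\tau^j$, and it sets at least one more entry to zero. There are at most $m$ moves, each costing $O(n^3)$ operations. ∎

## B Unbiasedness of the Framework

For a jet $u$, let $\bar u=(|u_0|,\dots,|u_n|)$, viewed as a scalar jet. Then $\overline{uv}\le\bar u\,\bar v$ coefficientwise. Define

$$R(h)=\mathbb E\Big[\bar b+\sum_a\bar c_aR(hx_a)\Big],\qquad R=\bar f\text{ on }\mathcal H_k.$$

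We call the expansion of (1) *absolutely integrable* if every $R(h)$ is finite. Backward induction using (4) then gives $\overline{V(h)}\le R(h)$.

Throughout the appendices, $\mathcal P_i$ is the list of traces after step $i$, and $\mathcal F_i$ is generated by the run up to that point.

*Proof of Theorem 1.* Let $S^{(i)}$ be the sum of the terms added in line 6 during the first $i$ steps, and put

$$Y_i=S^{(i)}+\sum_{\mathcal P_i}WV(h).$$

Average first over the multipliers of step $i$, given its calls, and then over the calls. By Proposition 1 and (4),

$$\mathbb E[Y_i\mid\mathcal F_{i-1}]=S^{(i-1)}+\sum_{\mathcal P_{i-1}}W\,\mathbb E\Big[b+\sum_ac_aV(hx_a)\Big]=Y_{i-1}.$$

To justify these expectations, replace $W$, $b$ and $V$ in $Y_i$ by $\bar W$, $\bar b$ and $R$. By Tonelli's theorem, the same computation shows that the expectation of this majorant does not increase with $i$. It is therefore at most $R(\emptyset)$.

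Since $Y_0=V(\emptyset)$ and $Y_k=S$, we get $\mathbb ES=V(\emptyset)$. The counts follow because each $\mathcal P_i$ has at most $N$ traces. ∎

## C Any-Order Variance Bounds

In this appendix the estimators are normalized. Let

$$T_{i,r}=\sum_{\mathcal P_i}\tau_r.$$

Recombination preserves these totals. By (3), $T_{i,0}=1$. For $r\ge1$, the total $T_{i,r}$ starts at zero and is nondecreasing in $i$.

In the full tree at $h$, give the root the tag $(1,0,\dots,0)$ and propagate it by (3). Call the resulting tags $\sigma_v$, and put

$$m^*_r(h)=\mathbb E\sum_\ell\sigma_{\ell,r}.$$

For a leaf $\ell$ below $v$, let $w(v,\ell)$ be the product of the forward weights from $v$ to $\ell$. For fixed $v$, these products sum to 1. Unrolling (3) gives

$$\sigma_{\ell,r}=\max_v|U_{v,r}|\,w(v,\ell), \tag{5}$$

where $v$ ranges over the path from the root to $\ell$.

**Lemma 1.** *Grow a full tree from a trace $(h,W,\tau)$. The expected total of the order-$r$ tags of its leaves is at most*

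$$\tau_r+\sum_{s<r}|W_s|\,m^*_{r-s}(h). \tag{6}$$

*Consequently, in Algorithm 1,*

$$\mathbb E[T_{k,r}-T_{i,r}\mid\mathcal F_i]\le\sum_{s<r}T_{i,s}\sup_{h\in\mathcal H_i}m^*_{r-s}(h). \tag{7}$$

*Proof.* The order-$r$ tag of a leaf $\ell$ is the maximum of $\tau_rU_{\ell,0}$ and the numbers $|(WU_v)_r|\,w(v,\ell)$ along its path. We have $U_{v,0}\,w(v,\ell)=U_{\ell,0}$ and $|W_r|\le\tau_r$. By the product rule and (5), all these numbers are at most

$$\tau_rU_{\ell,0}+\sum_{s<r}|W_s|\,\sigma_{\ell,r-s}.$$

Summing over $\ell$ and taking expectations gives (6).

Let $\Phi(h,W,\tau)$ be the expected total just bounded. It equals the expected sum of $\Phi$ over the children of the trace. By (3), it also satisfies $\Phi(h,\lambda W,\lambda\tau)=\lambda\Phi(h,W,\tau)$ for $\lambda\ge0$. The multipliers have mean one, so backward induction gives $\mathbb E[T_{k,r}\mid\mathcal F_i]=\sum_{\mathcal P_i}\Phi$. Now (7) follows from (6) and $|W_s|\le\tau_s$. ∎

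The next lemma uses a stopping argument of John–Nirenberg type.

**Lemma 2.** *Under condition 1 of Theorem 2, $m^*_r(h)\le4\cdot3^{r-1}L^r$ for all $h$ and $1\le r\le n$.*

*Proof.* Normalization and backward induction give $\mathbb E\sum_\ell U_\ell=1$ in every full tree. Hence, given the tree down to the level of $v$, the sum of $U_\ell$ over the leaves below $v$ has mean $U_v$.

Call a random set $\mathcal L$ of vertices a *stopping set* if no member lies below another, and if membership of each vertex is determined by the tree down to its level. Jensen's inequality, applied level by level, gives

$$\mathbb E\sum_{v\in\mathcal L}|U_{v,s}|\le m_s(h)\le L^s,\qquad1\le s\le n. \tag{8}$$

Put $y_r=\sup_hm_r^*(h)/L^r$. Bounding the maximum in (5) by a sum, and applying (8) to each level, shows that $y_r\le k<\infty$.

Fix $r$. Let $\mathcal L$ consist of the first vertex on each branch, if there is one, at which $|U_{v,r}|>2L^rU_{v,0}$. By (8),

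$$\pi:=\mathbb E\sum_{v\in\mathcal L}U_{v,0}\le\tfrac12.$$

A leaf whose path avoids $\mathcal L$ has $\sigma_{\ell,r}\le2L^rU_{\ell,0}$. Such leaves therefore contribute at most $2L^r(1-\pi)$ to $m_r^*(h)$. At $v\in\mathcal L$ we have $\sigma_{v,r}=|U_{v,r}|$. Applying (6) at these vertices, and then (8), gives

$$\frac{m_r^*(h)}{L^r}\le2(1-\pi)+1+\pi y_r+\sum_{s=1}^{r-1}y_s .$$

If $y_r\le2$, there is nothing to prove. Otherwise the right side is largest at $\pi=\frac12$. Taking the supremum over $h$ and rearranging gives $y_r\le4+2\sum_{s=1}^{r-1}y_s$. The claim follows by induction on $r$. ∎

We include a proof of the form of the Garsia–Neveu inequality [16] that we need.

**Lemma 3.** *Let $0=A_0\le A_1\le\dots\le A_k$ be adapted to $(\mathcal G_i)$. Let $\gamma$ be a random variable with $\mathbb E[A_k-A_{i-1}\mid\mathcal G_i]\le\gamma$ almost surely for $1\le i\le k$. Then $\|A_k\|_q\le q\|\gamma\|_q$ for $q>1$.*

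*Proof.* Truncating every $A_i$ at a constant preserves the hypothesis. By monotone convergence, we may therefore assume that $A_k$ is bounded. Convexity and summation by parts give

$$A_k^q\le q\sum_iA_i^{q-1}(A_i-A_{i-1})=q\sum_i(A_i^{q-1}-A_{i-1}^{q-1})(A_k-A_{i-1}).$$

Conditioning the $i$-th term on $\mathcal G_i$ gives $\mathbb EA_k^q\le q\,\mathbb E[\gamma A_k^{q-1}]$. Hölder's inequality finishes the proof. ∎

*Proof of Theorem 2.* Fix $r\ge1$ and let $\Delta_i=T_{i,r}-T_{i-1,r}$. By (3), a child has order-$r$ tag at most $w_a\tau_r+\sum_{s<r}|W_s||c_{a,r-s}|$. Therefore

$$\Delta_i\le\sum_{s<r}\big(L^{r-s}T_{i-1,s}+X_{i,s}\big),\qquad X_{i,s}=\sum_{\mathcal P_{i-1}}|W_s|\,(J_{r-s}-L^{r-s})_+,$$

where each $J_{r-s}$ belongs to the call of the corresponding trace. The conditional Minkowski inequality gives

$$\mathbb E[X_{i,s}^q\mid\mathcal F_{i-1}]\le T_{i-1,s}^q\sup_{h\in\mathcal H_{i-1}}\mathbb E(J_{r-s}-L^{r-s})_+^q.$$

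Take expectations and sum over $i$, using $T_{i-1,s}\le T_{k,s}$ and condition 2. This gives $\|\max_iX_{i,s}\|_q\le L^{r-s}\|T_{k,s}\|_q$, and hence

$$\|\max_i\Delta_i\|_q\le2\sum_{s<r}L^{r-s}\|T_{k,s}\|_q .$$

By (7) and Lemma 2, Lemma 3 applies to $A_i=T_{i,r}$ and $\mathcal G_i=\mathcal F_i$ with

$$\gamma=\max_i\Delta_i+\sum_{s<r}4\cdot3^{r-s-1}L^{r-s}\,T_{k,s}.$$

Since $2+4\cdot3^{j-1}\le2\cdot3^j$ for $j\ge1$, the numbers $t_r=\|T_{k,r}\|_q/(3L)^r$ satisfy $t_0=1$ and $t_r\le2q\sum_{s<r}t_s$. It follows that $\sum_{s\le r}t_s\le(1+2q)^r$. Finally, $|S_r|\le F\sum_{s\le r}L^{r-s}T_{k,s}$, so

$$\|S_r\|_q\le F\sum_{s\le r}L^{r-s}\|T_{k,s}\|_q\le F(3L)^r(1+2q)^r. \tag{9}$$

Control variates add $\sum_{s\le r}\sum_i\sum_{\mathcal P_{i-1}}W_sb_{r-s}$ to $S_r$. For fixed $s$, the terms indexed by $i$ are martingale differences. The $i$-th has second moment at most $\mathbb ET_{k,s}^2\cdot\sup_{h\in\mathcal H_{i-1}}\mathbb E|b_{r-s}|^2$. By orthogonality, the added part has $L^2$ norm at most the middle expression of (9) with $q=2$. ∎

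## D Examples of Gradient Estimators

### D.1 Mixing Estimators

*Proof of Proposition 2.* Give jets the Hilbert norm $\|U\|_L^2=\sum_rL^{-2r}|U_r|^2$. Fix $U$ with $\|U\|_L=1$ and put $z_a=U(c_a-w_a)$. The triangle inequality over the orders of $c_a$ gives $\|z_a\|_L\le u_a$. We claim that

$$\|Uc_a\|_L=\|w_aU+z_a\|_L\le w_a+\langle U,z_a\rangle_L+\min\Big\{2u_a,\frac{u_a^2}{2w_a}\Big\}.$$

The first alternative follows from the triangle inequality and $|\langle U,z_a\rangle_L|\le u_a$. The second follows by expanding the squared norm and using $\sqrt{w^2+x}\le w+x/(2w)$.

Normalization gives $\sum_aw_a=1$ and $\mathbb E\sum_az_a=0$. Let $\phi_i$ be the $i$-th term in the hypothesis. By homogeneity, a call at step $i$ satisfies

$$\mathbb E\sum_a\|Uc_a\|_L\le(1+\phi_i)\|U\|_L\qquad\text{for every }U.$$

Iterating gives $\mathbb E\sum_\ell\|U_\ell\|_L\le e^{1/3}$. By Minkowski's inequality,

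$$1+\sum_{r\ge1}L^{-2r}m_r(h)^2\le e^{2/3}<2.\qquad∎$$

### D.2 Enumeration and a Two-Point Estimator

*Proof of Corollary 1.* Fix $h$. In this proof only, write $p=(p_0,\dots,p_n)$ for the jet of the density of the next step. Integrating out the later steps shows that $\int p=1$ and $\gamma_r:=\int|p_r|\le\Lambda^r$ for $r\ge1$.

Enumeration returns every $x$ with coefficient $p(x)$. It has $J_r=\gamma_r$ and $m_r(h)=\sum_y|P_r(y\mid h)|$, so Theorem 2 applies with $L=\Lambda$.

For general spaces, we adapt the decomposition of a centered distribution into two-point distributions, known from Skorokhod embedding. Define the probability density

$$g=2^{-n}p_0+\sum_{r=1}^n2^{-r}\,\frac{|p_r|}{\gamma_r},$$

reading $|p_r|/\gamma_r$ as $p_0$ if $\gamma_r=0$. Put $e=p_0-g$ and $\kappa=\int e_+=\int e_-$. The estimator draws either one point or two:

- A single point $x$ with $e(x)=0$ is drawn with density $p_0(x)$. It gets the weight $\omega_x=1/p_0(x)$.
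- If $\kappa>0$, a pair $(x,y)$ with $e(x)>0>e(y)$ is drawn with density $D/\kappa$, where $D=p_0(x)|e(y)|+p_0(y)e(x)>0$. Its weights are $\omega_x=|e(y)|/D$ and $\omega_y=e(x)/D$.

These cases have probabilities $\int_{e=0}p_0$ and $\int_{e\ne0}p_0$, which sum to 1. The estimator returns $c_a=\omega_a\,p(x_a)$ and $b=0$.

In both cases $\sum_a\omega_ap_0(x_a)=1$ and $\sum_a\omega_ae(x_a)=0$. Hence $\sum_aw_a=1$ and $\sum_a\omega_ag(x_a)=1$. The last identity gives $J_r\le2^r\gamma_r\le(2\Lambda)^r$ almost surely.

Integrating out the other point of each pair shows that $\mathbb E\sum_a\omega_a\psi(x_a)=\int\psi$ for every nonnegative or integrable $\psi$ that vanishes where the jet $p$ vanishes. This gives (4) and $\mathbb E\sum_ac_a=1$. Iterating it gives $m_r(h)=\int|P_r(y\mid h)|\,dy$. So Theorem 2 applies with $L=2\Lambda$.

For both estimators, $J_r$ and $f_r$ are bounded. The expansion of (1) is therefore absolutely integrable, and Theorem 1 applies. ∎

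## E Optimality

### E.1 Any Number of Evaluations

The following argument is of the kind used for decision trees in [17, 18].

*Proof of Theorem 3, part 1.* Choose the values $f(x)$ as independent uniform signs. Let $G$ be the output, which we may assume is square integrable. Let $\rho_x$ be the probability that $x$ is evaluated, and put $\zeta_x=f(x)\mathbf 1\{x\text{ is evaluated}\}$.

If $x$ is not evaluated, flipping $f(x)$ does not change the run. By unbiasedness, it follows that $\mathbb E[G\zeta_x]=\mathbb E[Gf(x)]=\mu(x)$.

For $x\ne y$, consider the event that both are evaluated, with $x$ first. Flipping $f(y)$ does not change whether this event occurs. The same holds with $x$ and $y$ exchanged, so $\mathbb E[\zeta_x\zeta_y]=0$. Since $\mathbb E\zeta_x^2=\rho_x$, Bessel's inequality gives

$$\mathbb EG^2\ge\sum_{x:\,\mu(x)\ne0}\frac{\mu(x)^2}{\rho_x}. \tag{10}$$

We have $\sum_x\rho_x\le K$, so the right side is at least $\|\mu\|_{\ell_1}^2/K$ by Cauchy–Schwarz. The squared mean of $G$ given $f$ averages to $\|\mu\|_{\ell_2}^2$. The stated bound thus holds for the variance averaged over $f$, and hence for some $f$. ∎

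### E.2 Width $n+1$ Suffices

Let $x_1,\dots,x_k$ be drawn from the mean-field graph. For $r\ge1$, the variables $s_{i,r}=p_{i,r}(x_i)/p_{i,0}(x_i)$ have mean zero. For an interval $I$ of steps, let $Z_{I,r}$ and $Q_{I,r}$ be the coefficients of $z^r$ in

$$\prod_{i\in I}\Big(1+\sum_{j=1}^ns_{i,j}z^j\Big)\qquad\text{and}\qquad\prod_{i\in I}\Big(1+\sum_{j=1}^ns_{i,j}^2z^j\Big),$$

respectively. Either $n\le2$ or the probabilities are affine. In both cases, for $r\le n$, each set $A$ of steps supports at most one nonzero monomial $\xi_A$ of $Z_{I,r}$. Thus

$$Z_{I,r}=\sum_{A\subseteq I}\xi_A,\qquad Q_{I,r}=\sum_{A\subseteq I}\xi_A^2,$$

and only sets with at most $r$ elements contribute.

The next lemma is a standard symmetrization estimate; see [19] for such arguments. We use the following consequence of hypercontractivity [20, Theorem 9.22]: a polynomial $g$ of degree at most $r$ in independent uniform signs satisfies $\|g\|_2\le e^r\|g\|_1$.

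**Lemma 4.** *Let $I=(t,k]$ and $1\le r\le n$. There is a constant $C'_r$, depending only on $r$, such that*

$$\mathbb E\max_{t\le t'\le k}|Z_{(t,t'],r}|\le2^{r+1}\,\mathbb E\sqrt{Q_{I,r}},\qquad\mathbb E\sqrt{Q_{I,r}}\le C'_r\,\mathbb E|Z_{I,r}|.$$

*Proof.* Let $\varepsilon_i$ be independent uniform signs and $\varepsilon_A=\prod_{i\in A}\varepsilon_i$. Form $\tilde x$ from $x$ by resampling the coordinates with $\varepsilon_i=-1$. Then $\tilde x$ has the distribution of $x$ and is independent of $\varepsilon$. Moreover,

$$\mathbb E\big[2^{|A|}\varepsilon_A\,\xi_A(\tilde x)\mid x\big]=\xi_A(x).$$

By Jensen's inequality, the expected maximum in the lemma is at most $\mathbb E\max_{t'}|\sum_{A\subseteq(t,t']}2^{|A|}\varepsilon_A\xi_A(\tilde x)|$. Given $\tilde x$, these sums form a martingale in $t'$ whose final second moment is at most $4^rQ_{I,r}(\tilde x)$. Doob's $L^2$ inequality proves the first claim.

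For the second claim, fix $\varepsilon$ and let $I_-=\{i\in I:\varepsilon_i=-1\}$. Put $\Gamma(z)=\sum_Az^{|A\cap I_-|}\xi_A$. For $z\in[0,1]$, this is the conditional mean of $Z_{I,r}$ after each coordinate in $I_-$ is independently resampled with probability $1-z$. Hence $\mathbb E|\Gamma(z)|\le\mathbb E|Z_{I,r}|$.

The polynomial $\Gamma$ has degree at most $r$. Lagrange interpolation at $0,1/r,\dots,1$ therefore bounds $\mathbb E|\Gamma(-1)|$ by $\mathbb E|Z_{I,r}|$ times a constant depending only on $r$. Finally, $\Gamma(-1)=\sum_A\varepsilon_A\xi_A$. For fixed $x$, its mean absolute value over $\varepsilon$ is at least $e^{-r}\sqrt{Q_{I,r}}$. ∎

*Proof of Theorem 3, part 2.* Put

$$\alpha_{t,r}=\mathbb E\sqrt{Q_{(0,t],r}},\qquad\beta_{t,r}=\mathbb E\sqrt{Q_{(t,k],r}}.$$

We prove by induction on $r$ that $\|T_{t,r}\|_2\le K_r\alpha_{t,r}$ for all $t$ and all mean-field graphs, where

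$$K_0=1,\qquad K_r=2^{r+4}\sum_{s<r}K_s.$$

This suffices, because $|S_n|\le T_{k,n}$ and Lemma 4 gives $\alpha_{k,n}\le C_n'\|\mu\|_{\ell_1}$.

The case $r=0$ is immediate. For $r\ge1$ we may take $t=k$, since the run up to step $t$ does not depend on later steps. By (5) and Lemma 4, $m^*_j(h)\le2^{j+1}\beta_{t,j}$ for $h\in\mathcal H_t$.

Enumeration is deterministic and recombination preserves totals, so $T_{i,r}$ is $\mathcal F_{i-1}$-measurable. Apply Lemma 3 with $\mathcal G_i=\mathcal F_{i-1}$ and $q=2$. By (7),

$$\|T_{k,r}\|_2\le2^{r+2}\sum_{s<r}\big\|\max_tT_{t,s}\,\beta_{t,r-s}\big\|_2. \tag{11}$$

Fix $s<r$ and abbreviate $\beta_t=\beta_{t,r-s}$, which is nonincreasing in $t$. We may assume $\beta_0>0$. For $j\ge0$, let $t_j$ be the last $t$ with $\beta_t\ge2^{-j}\beta_0$. If $\beta_t>0$ and $j$ is the least index with $t\le t_j$, then $\beta_t\le2^{1-j}\beta_0$. Monotonicity of $T_{t,s}$ and the inductive hypothesis give

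$$\big\|\max_tT_{t,s}\beta_t\big\|_2\le2\beta_0K_s\Big(\sum_j4^{-j}\alpha_{t_j,s}^2\Big)^{1/2}. \tag{12}$$

Let $D_0=Q_{(0,t_0],s}$, and let $D_j=Q_{(0,t_j],s}-Q_{(0,t_{j-1}],s}\ge0$ for $j\ge1$. Put $z_j=\mathbb E\sqrt{D_j}$. Then $\alpha_{t_j,s}\le\sum_{l\le j}z_l$. Convolution with the sequence $(2^{-j})_{j\ge0}$ has norm at most 2 on $\ell_2$, so

$$\Big(\sum_j4^{-j}\alpha_{t_j,s}^2\Big)^{1/2}\le2\Big(\sum_j4^{-j}z_j^2\Big)^{1/2}. \tag{13}$$

Next,

$$Q_{(0,k],r}\ge\sum_jD_j\,Q_{(t_j,k],r-s}.$$

Indeed, every monomial on the right occurs on the left. None is repeated, because $j$ is determined by the step at which the accumulated order of the monomial reaches $s$. For $s=0$, only $j=0$ contributes.

The two factors in each term are independent. Convexity of the Euclidean norm therefore gives

$$\alpha_{k,r}\ge\Big(\sum_jz_j^2\beta_{t_j}^2\Big)^{1/2}\ge\beta_0\Big(\sum_j4^{-j}z_j^2\Big)^{1/2}. \tag{14}$$

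By (12)–(14), the $s$-th norm in (11) is at most $4K_s\alpha_{k,r}$. This completes the induction. ∎

### E.3 Width $n$ Does Not Suffice

*Proof of Theorem 3, part 3.* We construct $B^n$ graphs, each with one dominant outcome. We then show that a method of width $n$ can keep only a small fraction of these outcomes.

**The graphs.** Take the complete $B$-ary tree of depth $n$. Identify its $k$ non-root vertices with the steps $1,\dots,k$ in preorder, so that each vertex comes before its descendants. Let $\operatorname{post}(i)$ be the rank of $i$ in postorder, in which each vertex comes after its descendants. Put

$$\eta_i=M^{\operatorname{post}(i)},\qquad M=3\binom kn.$$

For a leaf $\ell$, define graph $\ell$ as follows. Coin $i$ shows 1 with probability $\delta+\eta_i\theta$ if $i\le\ell$, and with probability $\delta$ otherwise. We differentiate at $\theta=0$ and write $\mu_\ell$ for the resulting vector $\mu$.

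Let $A_\ell$ be the set of the $n$ non-root vertices on the path to $\ell$, and let $x^\ell\in\{0,1\}^k$ be its indicator. The vertices of $A_\ell$ have the $n$ largest postorder ranks among $1,\dots,\ell$. Write $\eta_A=\prod_{i\in A}\eta_i$. Every other $n$-element subset $A$ of $\{1,\dots,\ell\}$ then has $\eta_A\le\eta_{A_\ell}/M$. Expanding the joint probability gives

$$\|\mu_\ell\|_{\ell_1}\le2^n\sum_{A\subseteq\{1,\dots,\ell\},\,|A|=n}\eta_A\le\tfrac43\,2^n\eta_{A_\ell}.$$

As $\delta\to0$, we have $\mu_\ell(x^\ell)\to\eta_{A_\ell}$. Fix $\delta>0$ so small that $\mu_\ell(x^\ell)\ge\frac23\eta_{A_\ell}$ for every leaf. Then

$$\mu_\ell(x^\ell)\ge2^{-n-1}\|\mu_\ell\|_{\ell_1}. \tag{15}$$

**Counting the outcomes that are kept.** Fix the seed. Run the method on the graph in which every coin $i$ has probability $\delta+\eta_i\theta$. Up to step $\ell$, this run agrees with the run on graph $\ell$.

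Call a leaf $\ell$ *found* if the first $\ell$ coordinates of $x^\ell$ form a member of $\mathcal K_\ell$. Call a non-root vertex *last* if its subtree contains a found leaf, but the subtrees of its later siblings do not.

We claim that the path $v_1,\dots,v_n$ to a found leaf $\ell$ contains a last vertex. Suppose it does not. Then for each $j$ there is a found leaf $\ell'>\ell$ in the subtree of a later sibling of $v_j$. Every kept history extends a previously kept one, so the first $\ell$ coordinates of $x^{\ell'}$ belong to $\mathcal K_\ell$. These coordinates are the indicator of $\{v_1,\dots,v_{j-1}\}$. Together with the indicator of $A_\ell$, this gives $n+1$ distinct members of $\mathcal K_\ell$, a contradiction.

Each vertex has at most one last child. At each of the $n$ depths, the subtrees of last vertices therefore contain at most a fraction $1/B$ of the leaves. So for every seed, at most a fraction $n/B$ of the leaves is found.

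**Conclusion.** Averaging over the seed, some leaf $\ell$ is found with probability at most $n/B$. On graph $\ell$, the method thus evaluates $x^\ell$ with probability at most $n/B$. By (10) and (15), averaged over uniformly random sign costs,

$$\mathbb EG^2\ge\frac Bn\,\mu_\ell(x^\ell)^2\ge\frac{B}{n\,4^{n+1}}\,\|\mu_\ell\|_{\ell_1}^2 .$$

The same bound therefore holds for some cost with values $\pm1$. ∎
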